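# Sharp Resolution Thresholds for Minimizing the Statistical HJB Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical Hamilton–Jacobi–Bellman (SHJB) loss is an objective for learning return distributions in continuous-time reinforcement learning. Existing analysis evaluates it at the true statistics. We ask what its minimizers are. For $N$ quantiles, the loss is defined only after smoothing the atoms at some bandwidth $h$. For elliptic diffusions on a torus, we compute its $\Gamma$-limit as $h\to0$ and $Nh\to\infty$. The limit is the squared residual of the distributional HJB equation, subject to a constraint absent from that equation. With Gaussian smoothing, the CDF may depend on the state only at return levels where the density is at least $\lim\sqrt{2\log N}/(2\pi Nh)$. We deduce that minimizers converge to the true return distributions if and only if $Nh/\sqrt{\log N}\to\infty$. For $1\ll Nh\le c\sqrt{\log N}$ with $c$ small, they converge to a truncated Cauchy law that depends on neither the state nor the dynamics. For $Nh\to0$, they converge to a point mass.

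## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of a policy's return [1]. Algorithms commonly store finitely many quantiles [4] and convert them to a distribution by an *imputation strategy* [9]. In continuous time, Wiltzer, Meger and Bellemare [11] characterized the return CDF by a *distributional HJB (DHJB) equation*. They proposed its squared residual at the imputed CDF, the *SHJB loss*, as an objective.

Alhosh, Wiltzer and Meger [2] argue that this loss vanishes, in the distributional sense, when the imputed CDFs converge to the true one as tempered distributions. They verify that hypothesis for the exact quantiles. This leaves open what happens when the quantiles are chosen by minimizing the loss. The residual of a quantile distribution contains Dirac masses and their derivatives, so it must be smoothed before it is squared. The answer turns out to depend sharply on the bandwidth.

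Two works outside RL are related. Craig, Elamvazhuthi and Lee [3] prove $\Gamma$-convergence of smoothed particle approximations in mean field control, when the number of particles grows sufficiently fast. They do not quantify that growth. Esteve-Yagüe, Tsai and Osher [5] give nonlinear equations for which residual minimization selects the wrong function already in the continuum. Our equation is linear and its continuum residual controls the error, so the failure comes entirely from the representation.

Our results are as follows.

1. We identify the $\Gamma$-limit of the SHJB loss over smoothed quantile distributions, including the exact constant in its density constraint (Theorem 3.5).
2. We give a necessary and sufficient condition for minimizers to converge to the true return distributions. Below this threshold we identify Cauchy and Dirac limits (Theorem 4.2).

## 2 Background

Fix a policy $\pi$ and a discount factor $\gamma=e^{-\beta}\in(0,1)$. The state follows $dX_t=\mu_\pi(X_t)dt+\sigma_\pi(X_t)dB_t$. Let $F^\pi(x,\cdot)$ be the CDF of $\int_0^\infty\gamma^tr(X_t)\,dt$ given $X_0=x$.

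**Assumption 1.** The state space is $\mathcal X=\mathbf R^d/\mathbf Z^d$. The functions $\mu_\pi,\sigma_\pi,r$ are smooth, $a=\sigma_\pi\sigma_\pi^\top$ is positive definite, and every level set of $r$ has measure zero.

Every nonconstant analytic reward satisfies the last condition. Fix a compact interval $\mathcal R\supset r(\mathcal X)/\beta$. The DHJB operator is
$$
\mathscr L=A-b\,\partial_z,\qquad A=\mu_\pi\cdot\nabla+\tfrac12\mathrm{Tr}(a\nabla^2),\qquad b(x,z)=r(x)-\beta z .
$$
Gradients act on $x$. Convolutions and Fourier transforms act on $z$, with $\hat k(\xi)=\int e^{-i\xi z}k(z)\,dz$. We write $\|\cdot\|_p$ for Lebesgue norms and $\vartheta=\mathbf 1_{[0,\infty)}$. States are weighted by a fixed smooth positive probability density $\rho$, and $\|u\|_\rho^2=\int_{\mathcal X\times\mathbf R}u^2\rho\,dx\,dz$.

Let $\mathcal F$ be the set of measurable $F:\mathcal X\times\mathbf R\to[0,1]$ such that each $F(x,\cdot)$ is the CDF of a law on $\mathcal R$. Convergence in $\mathcal F$ means $\|F_n-F\|_1\to0$, which is convergence in state-averaged $1$-Wasserstein distance. We write $f$ for the density of the absolutely continuous part of $\partial_zF$. Set
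$$
\mathcal E(F)=\|\mathscr LF\|_\rho^2
$$
if the distribution $\mathscr LF$ lies in $L^2$, and $\mathcal E(F)=\infty$ otherwise.

The DHJB equation $\mathscr LF^\pi=0$ of [11] holds in distributions without regularity assumptions on $F^\pi$. Indeed, for a test function $\phi(z)$, put $v=\int\phi\,dF^\pi$ and $v_1=\int b\phi'\,dF^\pi$. The Markov property gives $v(x)=\mathbf E_x[(v+tv_1)(X_t)]+o(t)$ uniformly in $x$, so $Av+v_1=0$ weakly. Thus $\partial_z\mathscr LF^\pi=0$, and $\mathscr LF^\pi$ vanishes to the left of $\mathcal R$.

**Assumption 2.** The kernel $k$ is a Schwartz probability density with $\hat k>0$ and $-\log\hat k(\xi)\sim c_k|\xi|^\alpha$ as $|\xi|\to\infty$, for some $c_k,\alpha>0$. The bandwidth $h=h_N$ tends to zero.

The Gaussian kernel has $(c_k,\alpha)=(1/2,2)$, and the logistic kernel has $(c_k,\alpha)=(\pi,1)$. Both assumptions hold throughout. We put $k_h=h^{-1}k(\cdot/h)$ and
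$$
\kappa_N=\frac{(c_k^{-1}\log N)^{1/\alpha}}{2\pi Nh}.\tag{1}
$$
All limit statements also apply along subsequences of $N$.

For a statistics function $s\in C^2(\mathcal X;\mathcal R^N)$, the quantile CDF is $F_s=\frac1N\sum_i\vartheta(z-s_i(x))$. Its residual is
$$
\mathscr LF_s=\frac1N\sum_{i=1}^N\Big[\tfrac12|\sigma_\pi^\top\nabla s_i|^2\,\delta'_{s_i}-(As_i+r-\beta s_i)\,\delta_{s_i}\Big].
$$

**Definition 2.1 (Smoothed SHJB Loss).** The integrated SHJB loss of the imputation strategy $s\mapsto k_h*F_s$ is
$$
\mathcal L_N(s)=\|\mathscr L(k_h*F_s)\|_\rho^2 .
$$
A sequence $s^N$ is *almost minimizing* if $\mathcal L_N(s^N)^{1/2}\le\inf_s\mathcal L_N(s)^{1/2}+o(1)$.

One could smooth the residual instead of the CDF. For $F\in\mathcal F$ and any Schwartz density $\chi$,
$$
\|\mathscr L(\chi_\varepsilon*F)-\chi_\varepsilon*\mathscr LF\|_2=\beta\|(z\chi_\varepsilon)*\partial_zF\|_2\le C\varepsilon^{1/2},\tag{2}
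$$
so the two choices have the same almost minimizing sequences.

We need three further estimates. First, let $p$ be the smooth positive invariant density of $X$. For $u$ regular and decaying in $z$,
$$
-\int p\,u\,\mathscr Lu=\tfrac12\int p\,|\sigma_\pi^\top\nabla u|^2+\tfrac\beta2\int p\,u^2.\tag{3}
$$
Let $G$ be a smoothing of an element of $\mathcal F$. Applying (3) to $G$ minus a fixed smooth CDF gives
$$
\|\nabla G\|_2^2\le C(1+\|\mathscr LG\|_2).\tag{4}
$$

Second, write $A=\frac12\mathrm{div}(a\nabla)+\tilde\mu\cdot\nabla$ and $g=\partial_zG$. For a smooth weight $\varphi(x,z)$ with $\varphi g$ and $\varphi\nabla G$ compactly supported, integration by parts gives
$$
\int\varphi\,g\,AG=\int g\,(\varphi\tilde\mu-\tfrac12a\nabla\varphi)\cdot\nabla G+\tfrac14\int\partial_z\varphi\,|\sigma_\pi^\top\nabla G|^2.\tag{5}
$$

Third, on $\mathcal X$ we have the elliptic estimate $\|u-\bar u\|_{W^{2,q}}\le C\|Au\|_{L^q}$ for $1<q<\infty$, where $\bar u$ is the mean. We also have the Gagliardo–Nirenberg inequality $\|\nabla u\|_{L^{4/3}}^2\le C\|u-\bar u\|_{L^1}\|u-\bar u\|_{W^{2,2}}$. By Hölder's inequality in $z$, functions on $\mathcal X\times\mathbf R$ therefore satisfy
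$$
\|\nabla u\|_{4/3}^2\le C\|u\|_1\|Au\|_2.\tag{6}
$$

**Lemma 2.1 (Finite Residual).** Let $F\in\mathcal F$ with $\mathcal E(F)<\infty$.

1. There are smooth $F^\varepsilon\to F$ with $\mathscr LF^\varepsilon\to\mathscr LF$ in $L^2$, obtained by nonnegative mollification in $z$ with radius $\varepsilon$ and then in $x$.
2. We have $\nabla F\in L^2$, $b^2\partial_zF\in L^2$ and $\nabla^2F\in L^{4/3}$.
3. We have $\|F-F^\pi\|_2\le C\,\mathcal E(F)^{1/2}$.

*Proof.* Let $G$ be the mollification in $z$. By (2), $\mathscr LG\to\mathscr LF$. Since $\partial_zG\in L^2$, we get $AG\in L^2$ and hence $\nabla^2G\in L^2$. A sufficiently fine mollification in $x$ proves part 1.

Now put $G=F^\varepsilon$ and take $\varphi=b^3$ in (5). The last term there is nonpositive, so
$$
\|b^2g\|_2^2=\int b^3g\,(AG-\mathscr LG)\le C\|b^2g\|_2\big(\|\nabla G\|_2+\|\mathscr LG\|_2\big).
$$
With (4), this bounds $\|b^2g\|_2$. Since $\|bg\|_{4/3}^2\le\|b^2g\|_2\|g\|_1$, the function $AG=\mathscr LG+bg$ is bounded in $L^{4/3}$, and so is $\nabla^2G$. Letting $\varepsilon\to0$ proves part 2. For part 3, apply (3) to $F^\varepsilon-(F^\pi)^\varepsilon$. ∎

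For such $F$, the singular part of $\partial_zF$ is carried by $\{b=0\}$, so $\mathscr LF=AF-bf$. Since level sets of $r$ are null, $z\mapsto F(\cdot,z)$ is continuous into $L^1(\mathcal X)$. Hence
$$
O_F=\{z:\ F(\cdot,z)\text{ is not a.e. constant}\}
$$
is an open subset of $\mathcal R$. At both endpoints of a component $I$ of $O_F$, the function $F(\cdot,z)$ is constant. Thus $I$ has the same mass $M_I$ at almost every state.

**Definition 2.2 (Admissibility).** For $\kappa\in[0,\infty]$, let $\mathcal A_\kappa$ be the set of $F\in\mathcal F$ with $\mathcal E(F)<\infty$ and $f\ge\kappa$ a.e. on $\mathcal X\times O_F$.

The constraint is vacuous for $\kappa=0$. For $\kappa=\infty$, it says that $F$ does not depend on the state.

The constant in (1) comes from a classical extremal function.

**Theorem 2.2 (Band-Limited Approximation of a Step, see [10]).** There is a real entire function $E$ of exponential type $1$ with $\int_{\mathbf R}|\vartheta-E|=\pi/2$.

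Put $\psi=E'$. If $\psi_1$ is a Schwartz function of integral one with spectrum in $[-1,1]$, Bernstein's inequality for $E-\psi_1*\vartheta\in L^1$ shows that $\psi\in L^1$. Consequently $\psi*\vartheta=E$, the spectrum of $\psi$ lies in $[-1,1]$, and $\psi$ and its derivatives belong to $L^1\cap L^\infty$.

## 3 The Variational Limit of the Statistical HJB Loss

This section proves Theorem 3.5, which says that $\mathcal L_N$ $\Gamma$-converges to $\mathcal E$ restricted to $\mathcal A_\kappa$. The first two lemmas show that bounded loss forces the constraint, even when atoms cross, cluster or oscillate. The next two show that no other constraint appears.

**Lemma 3.1 (State Dependence Requires Density).** Suppose $\kappa_N\to\kappa\in(0,\infty]$, $\sup_N\mathcal L_N(s^N)<\infty$, and $F_N:=F_{s^N}\to F$. Then $f\ge\kappa$ a.e. on $\{\nabla F\ne0\}$.

*Proof.* Fix $0<\lambda<\kappa$ and set $T=2\pi\lambda N$. Let $S_t$ be convolution with $t\psi(t\,\cdot)$, and let $\theta=\vartheta-E$. Then
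$$
F_N-S_tF_N=\theta(t\,\cdot)*\partial_zF_N,\qquad\|F_N-S_tF_N\|_1\le\frac{\pi}{2t}.\tag{7}
$$

*Step 1: the loss controls frequencies up to $T$.* By (1), $c_k(hT)^\alpha=(\lambda/\kappa_N)^\alpha\log N$. Assumption 2 therefore gives $q\in[\frac12,1)$ such that, for large $N$, $1\le t\le T$ and $|\xi|\le t$,
$$
-\log\hat k(h\xi)\le C+q\,(t/T)^\alpha\log N\le C'+q\log t .
$$
The second inequality holds because $\log N=\log T+O(1)$ and $(t/T)^\alpha\log(T/t)$ is bounded.

By (2), $k_h*\mathscr LF_N$ is bounded in $L^2$. Plancherel's theorem gives $\|S_t\mathscr LF_N\|_2\le Ct^q$. Also $\|S_t(b\,\partial_zF_N)\|_2\le Ct^{1/2}$, since the measures $b\,\partial_zF_N(x,\cdot)$ have bounded total variation. Hence
$$
\|AS_tF_N\|_2\le Ct^q\qquad(1\le t\le T).\tag{8}
$$

*Step 2: strong convergence of gradients.* For $1\le t'\le t\le\min(2t',T)$, estimates (6)–(8) give
$$
\|\nabla(S_t-S_{t'})F_N\|_{4/3}\le Ct^{-(1-q)/2}.
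$$
Summing dyadically, $\|\nabla(S_T-S_t)F_N\|_{4/3}\le Ct^{-(1-q)/2}$ uniformly in $N$. For fixed $t$, (6) and (8) give
$$
\|\nabla S_t(F_N-F_{N'})\|_{4/3}^2\le C_t\|F_N-F_{N'}\|_1 .
$$
Thus the functions $G_N=S_TF_N$ have gradients that are Cauchy in $L^{4/3}$. By (7), the limit is $\nabla F$.

*Step 3: $NF_N$ is integer-valued.* Let $W(u)=\operatorname{dist}(u,\mathbf Z)$, which has mean $1/4$. As in the argument of Modica and Mortola [8], we compose with a primitive. Let $P$ be a periodic primitive of $W-1/4$. Then
$$
\big(W(NG_N)-\tfrac14\big)\nabla G_N=\nabla\big(P(NG_N)/N\big)\to0
$$
in distributions. Along a subsequence, $W(NG_N)$ has a weak-$*$ limit $D\in L^\infty$. By Step 2, $(D-\frac14)\nabla F=0$ a.e.

Since $NF_N$ is integer-valued, (7) gives
$$
W(NG_N)\le N|G_N-F_N|\le\frac1{2\pi\lambda}\,T|\theta(T\,\cdot)|*\partial_zF_N .
$$
The right side converges in distributions to $\partial_zF/(4\lambda)$, because $\|\theta\|_1=\pi/2$. Taking absolutely continuous parts, $D\le f/(4\lambda)$ a.e. Therefore $f\ge\lambda$ a.e. on $\{\nabla F\neq0\}$. Let $\lambda\uparrow\kappa$. ∎

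The next lemma shows that the low-density set cannot move with the state.

**Lemma 3.2 (Rigidity of the Low-Density Set).** Let $0<\kappa<\infty$, and let $F\in\mathcal F$ have $\nabla^2F\in L^1$. If $\nabla F=0$ a.e. on $\{f<\kappa\}$, then $(\kappa-f)_+$ agrees a.e. with a function of $z$ alone.

*Proof.* By restricting to almost every coordinate line, we may assume $d=1$. Choose the representative for which $x\mapsto F(x,\cdot)-\vartheta$ is $C^1$ into $L^1(\mathbf R)$. Fix $0<\lambda<\kappa$ and $\ell,K>0$. The function
$$
\omega_\ell(x)=\sup_z\int_z^{z+\ell}|\partial_x^2F(x,y)|\,dy
$$
tends to zero in $L^1$ as $\ell\to0$, by dominated convergence.

*Step 1: the gradient is small on intervals of small mass.* Suppose $J=(z,z+\ell)$ has mass at most $\lambda\ell$ at state $x$. For a.e. $y<y'$ in $J$, the function $v=F(\cdot,y')-F(\cdot,y)$ is nonnegative, and $v(x)\le\lambda\ell$. As in Glaeser's inequality [6], Taylor's formula for $v(x\pm K\ell)\ge0$ yields
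$$
|v'(x)|\le\frac\lambda K+\int_{x-K\ell}^{x+K\ell}|v''| .
$$
For a.e. $x$, Markov's inequality shows that $\partial_xF(x,\cdot)$ vanishes on a fraction at least $1-\lambda/\kappa$ of every such $J$. Averaging over $y,y'\in J$ gives
$$
\Big(1-\frac\lambda\kappa\Big)\frac1\ell\int_J|\partial_xF(x,y)|\,dy\le e(x):=\frac\lambda K+\frac2\ell\int_{x-K\ell}^{x+K\ell}\omega_\ell .\tag{9}
$$
The function $e$ does not depend on $J$, and $\int e=\lambda/K+4K\int\omega_\ell$.

*Step 2: a quantity independent of the state.* Let $\phi\in C_c(\mathbf R)$ with $0\le\phi\le\lambda$. Put $U(x,z)=\int_{-\infty}^z\phi-F(x,z)$ and
$$
\Psi_n(x)=\sup_{z_1\le\dots\le z_{2n}}\sum_{i=1}^{2n}(-1)^iU(x,z_i).
$$
Define $\Psi_n^\ell$ in the same way from $U^\ell(x,z)=\ell^{-1}\int_z^{z+\ell}U(x,y)\,dy$. Averaging translates gives $\Psi_n^\ell\le\Psi_n$. Right continuity of $U(x,\cdot)$ then gives $\Psi_n^\ell\to\Psi_n$ pointwise.

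The function $\Psi_n^\ell$ is Lipschitz. Its defining supremum is attained, because $U^\ell(x,\cdot)$ is continuous and constant near $\pm\infty$. Delete coinciding neighbours from a maximizing tuple in pairs, which does not change the sum. Each remaining $z_i$ is a local extremum of $U^\ell(x,\cdot)$, so one of its one-sided derivatives there is nonnegative. This forces $(z_i,z_i+\ell)$ to have mass at most $\lambda\ell$.

Wherever $\Psi_n^\ell$ is differentiable, its derivative equals the $x$-derivative of a maximizing sum. By (9),
$$
\int|(\Psi_n^\ell)'|\le\frac{2n}{1-\lambda/\kappa}\Big(\frac\lambda K+4K\int\omega_\ell\Big).
$$
Letting $\ell\to0$ and then $K\to\infty$ shows that $\Psi_n$ is constant.

As $n\to\infty$, $\Psi_n(x)$ increases to the positive variation of $U(x,\cdot)$. This equals $\int(\phi-f(x,\cdot))_+$, since the singular part of $\partial_zU$ is nonpositive. Letting $\phi\uparrow\kappa\mathbf 1_I$, we find that $\int_I(\kappa-f)_+\,dz$ is independent of $x$ for every bounded open interval $I$. ∎

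Call $F\in\mathcal F$ *$\kappa$-regular* if it is smooth and $f>\kappa$ on the compact set $\operatorname{supp}\nabla F$. For $\kappa=\infty$, this means that $F$ is smooth and $\nabla F=0$.

**Lemma 3.3 (Loss of Midpoint Quantiles).** Suppose $Nh\to\infty$, $\kappa_N\to\kappa$, and $F$ is $\kappa$-regular. Let $s_i^N(x)$ be the $\frac{2i-1}{2N}$-quantile of $F(x,\cdot)$. Then $s^N$ is smooth, $F_{s^N}\to F$, and $\mathcal L_N(s^N)\to\mathcal E(F)$.

*Proof.* Where $f(x,s_i^N(x))>0$, smoothness follows from the implicit function theorem. Otherwise $(x,s_i^N(x))$ lies outside $\operatorname{supp}\nabla F$, and $s_i^N$ is locally constant.

We have $F_{s^N}=\lfloor NF+\frac12\rfloor/N$. The error $e_N=F_{s^N}-F$ vanishes for $z\notin\mathcal R$ and satisfies $|e_N|\le1/(2N)$. Hence $\|b\,\partial_z(k_h*e_N)\|_2\le C/(Nh)\to0$. By (2), $\mathscr L(k_h*F)\to\mathscr LF$ in $L^2$. It remains to show that $\|k_h*Ae_N\|_2\to0$, which is immediate if $\nabla F=0$.

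Expanding the rounding error in its Fourier series, as in the theory of quantization noise [7], gives
$$
Ae_N=\sum_{n\ne0}(-1)^nu_n,\qquad u_n=\big(AF+\pi inN|\sigma_\pi^\top\nabla F|^2\big)e^{2\pi inNF},
$$
in distributions. The jump points of the series do not contribute. Indeed, level sets of $F$ are null near $\operatorname{supp}\nabla F$, and both sides vanish off that support.

Choose $\lambda$ with $\kappa<\lambda<\min_{\operatorname{supp}\nabla F}f$. For $|\xi|\le2\pi\lambda|n|N$, the phase $2\pi nNF-\xi z$ has $z$-derivative of modulus at least $c|n|N$ on the support of $u_n$. Repeated integration by parts gives $|\hat u_n(x,\xi)|\le C|nN|^{-3}$ there.

For larger $|\xi|$, Assumption 2 and (1) give $\hat k(h\xi)\le N^{-q|n|^\alpha}$, for some $q>1$ and all large $N$. Since $\|u_n\|_2\le C|n|N$, Plancherel's theorem yields
$$
\|k_h*Ae_N\|_2\le C\sum_{n\ne0}\Big(|nN|^{-2}+|n|N^{1-q|n|^\alpha}\Big)\to0.\qquad∎
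$$

**Lemma 3.4 (Approximation by Regular CDFs).** Every $F\in\mathcal A_\kappa$ is a limit of $\kappa$-regular $F_j$ with $\mathcal E(F_j)\to\mathcal E(F)$.

*Proof.* For $\kappa=0$, first mix $F$ with a small multiple of the uniform law on $\mathcal R$. The mixture lies in $\mathcal A_{\kappa'}$ for some $\kappa'>0$. We may therefore assume $\kappa>0$.

*Step 1: reduction to finitely many components.* Enumerate the components $I_1,I_2,\dots$ of $O_F$. Obtain $F^{(n)}$ by spreading the mass $M_{I_j}$ uniformly over $I_j$ for each $j>n$. On those intervals $F^{(n)}$ is independent of the state, and $\mathscr LF^{(n)}=-bM_{I_j}/|I_j|$. Elsewhere, $F^{(n)}=F$ and $\mathscr LF^{(n)}=\mathscr LF$ a.e.

Since $r$ is nonconstant, there is $c>0$ such that every sufficiently short interval $I$ has a set of states of measure at least $c$ on which $|b|\ge c$ throughout $I$. Cauchy–Schwarz at these states gives, for short components,
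$$
M_I^2/|I|\le C\int_{\mathcal X\times I}b^4f^2 .
$$
The right side is summable by Lemma 2.1. Thus $F^{(n)}\in\mathcal A_\kappa$, $F^{(n)}\to F$, and $\mathscr LF^{(n)}\to\mathscr LF$ in $L^2$. We may now assume that $\partial O_F$ is finite.

*Step 2: smoothing.* Take $F^\varepsilon$ from Lemma 2.1. On $\operatorname{supp}\nabla F^\varepsilon$, either $\partial_zF^\varepsilon\ge\kappa$ or $z$ is within $\varepsilon$ of $\partial O_F$.

Choose a smooth $H(z)$ with $H(-\infty)=0$ and $0\le H'\le\kappa$, such that $H'=\kappa$ within $\varepsilon$ of $\partial O_F$ and $H'=0$ beyond distance $2\varepsilon$. If $O_F$ is empty, take $H=0$. Then $H(\infty)=O(\varepsilon)$ and $\|\mathscr LH\|_2=O(\varepsilon^{1/2})$. With $z_0$ the midpoint of $\mathcal R$, set
$$
\tilde F(x,z)=\frac{F^\varepsilon(x,y)+H(y)}{1+H(\infty)},\qquad y=z_0+(1+L\varepsilon)(z-z_0).
$$
For a sufficiently large fixed $L$, these laws are supported in $\mathcal R$, and $1+L\varepsilon>1+H(\infty)$. Hence $\tilde F$ is $\kappa$-regular.

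Finally, $(1+L\varepsilon)b(x,z)=b(x,y)+L\varepsilon\,b(x,z_0)$. The dilation therefore adds a residual of norm at most $C\varepsilon\|\partial_z(F^\varepsilon+H)\|_2=O(\varepsilon^{1/2})$. Thus $\tilde F\to F$ and $\mathscr L\tilde F\to\mathscr LF$ in $L^2$. ∎

**Theorem 3.5 ($\Gamma$-Limit of the SHJB Loss).** Suppose $\kappa_N\to\kappa\in[0,\infty]$.

1. If $\sup_N\mathcal L_N(s^N)<\infty$, then $(F_{s^N})$ is precompact in $\mathcal F$. If moreover $F_{s^N}\to F$, then $F\in\mathcal A_\kappa$ and $\mathcal E(F)\le\liminf\mathcal L_N(s^N)$.
2. If $Nh\to\infty$, then for every $F\in\mathcal A_\kappa$ there are smooth ordered $s^N$ with $F_{s^N}\to F$ and $\mathcal L_N(s^N)\to\mathcal E(F)$.

Consequently, if $Nh\to\infty$, then $\inf\mathcal L_N\to\min_{\mathcal A_\kappa}\mathcal E$. Almost minimizing sequences are then precompact, and their limit points minimize $\mathcal E$ over $\mathcal A_\kappa$.

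*Proof.* Put $G_N=k_h*F_{s^N}$, so that $\|G_N-F_{s^N}\|_1\le Ch$. By (4) and $\|\partial_zG_N\|_1=1$, the sequence $G_N$ is locally bounded in $BV$. This gives compactness. If $F_{s^N}\to F$, then $\mathscr LG_N\to\mathscr LF$ in distributions, which gives the lower bound.

For $0<\kappa<\infty$, Lemmas 2.1, 3.1 and 3.2 show that $\{f<\kappa\}=\mathcal X\times Z_0$ up to a null set, for some $Z_0\subset\mathbf R$, and that $\nabla F=0$ there. Hence $Z_0\cap O_F$ is null and $F\in\mathcal A_\kappa$. For $\kappa=\infty$, Lemma 3.1 gives $\nabla F=0$. For $\kappa=0$ there is no constraint to check.

Part 2 follows from Lemmas 3.3 and 3.4 by a diagonal argument. The final assertions follow from parts 1 and 2, since $\mathcal A_\kappa$ contains the uniform law on $\mathcal R$. ∎

## 4 Return Distributions Selected by the Loss

We first study the constrained problem in Theorem 4.1, and then describe the minimizers of the SHJB loss in Theorem 4.2. Let $m$ and $\varsigma>0$ be the mean and standard deviation of $r/\beta$ under $\rho$. Put
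$$
w(z)=\int_{\mathcal X}b^2\rho\,dx=\beta^2\big((z-m)^2+\varsigma^2\big),\qquad Z=\int_{\mathcal R}\frac{dz}{w(z)} .
$$
Let $F^{\mathrm C}\in\mathcal F$ have density $\mathbf 1_{\mathcal R}/(Zw)$ at every state. This is the Cauchy law with location $m$ and scale $\varsigma$, conditioned on $\mathcal R$. For fixed $\rho$, it does not involve $\mu_\pi$ or $\sigma_\pi$.

**Theorem 4.1 (The Constrained Problem).**

1. There is $\kappa_0\in(0,\infty)$ such that, for every $\kappa\in[\kappa_0,\infty]$, the unique minimizer of $\mathcal E$ over $\mathcal A_\kappa$ is $F^{\mathrm C}$. The minimum is $1/Z$.
2. For every $\kappa>0$, we have $F^\pi\notin\mathcal A_\kappa$.
3. Every minimizer $F$ over $\mathcal A_\kappa$ satisfies $\|F-F^\pi\|_2\le C\kappa$.

*Proof.* Let $F\in\mathcal A_\kappa$, and let $I=(z_-,z_+)$ be a component of $O_F$. For smooth $\phi(x)$ and an interval $J\subset I$, constancy of $F(\cdot,z_-)$ gives
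$$
\int_{\mathcal X\times J}\phi\,\mathscr LF=\int_{\mathcal X\times J}\big(F-F(\cdot,z_-)\big)A^*\phi-\int_{\mathcal X\times J}\phi\,bf .\tag{10}
$$

*Part 1.* Take $J=I$ and $\phi=r-\int r\,dx$. The first term on the right is $O(M_I|I|)$. Also
$$
\int_Ibf\,dz=\int_Ib\,dF=M_I\big(b(x,z_-)+O(|I|)\big).
$$
So (10) equals $-M_I(\int\phi^2dx+O(|I|))$, with constants independent of $F$ and $\kappa$. Admissibility gives $|I|\le M_I/\kappa\le1/\kappa$. For large $\kappa$, Cauchy–Schwarz therefore yields
$$
\int_{\mathcal X\times I}|\mathscr LF|^2\rho\ \ge\ cM_I^2/|I|\ \ge\ c\kappa M_I .
$$

Let $M=\sum_IM_I$. The restriction of $\partial_zF(x,\cdot)$ to $\mathbf R\setminus O_F$ is the same for a.e. $x$, because $F$ is independent of the state there and each $M_I$ is too. This restriction has mass $1-M$. It is absolutely continuous, since a singular part would have to sit at $r(x)/\beta$ for a.e. $x$. On this set $AF=0$, so its contribution to $\mathcal E(F)$ is
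$$
\int_{\mathcal R\setminus O_F}wf^2\,dz\ge(1-M)^2/Z .
$$
If $O_F$ is empty, we obtain $\mathcal E(F)\ge1/Z$, with equality exactly when $f=1/(Zw)$ on $\mathcal R$. Otherwise $M>0$, and for large $\kappa$,
$$
\mathcal E(F)\ge\frac1Z+\Big(c\kappa-\frac2Z\Big)M>\frac1Z .
$$

*Part 2.* Suppose $F=F^\pi\in\mathcal A_\kappa$. Since $\mathcal E(F)=0<1/Z$, the set $O_F$ is nonempty, and in particular $\kappa<\infty$. Take a component $(z_-,z_+)$ and $J=(z_-,z_-+\varepsilon)$. As $b(\cdot,z_-)\not\equiv0$, there is a smooth $\phi\not\equiv0$ with $\phi b\ge c|\phi|$ on $\mathcal X\times J$ for all small $\varepsilon$. By continuity of $z\mapsto F(\cdot,z)$, identity (10) gives
$$
0\le o(\varepsilon)-c\kappa\varepsilon\int|\phi|\,dx,
$$
which is impossible.

*Part 3.* If $t=\kappa|\mathcal R|\le1$, mix $F^\pi$ with the uniform law on $\mathcal R$, giving the latter weight $t$. The mixture lies in $\mathcal A_\kappa$ and has $\mathcal E\le Ct^2$. Now apply part 3 of Lemma 2.1. If $t>1$, use $\|F-F^\pi\|_2\le|\mathcal R|^{1/2}$. ∎

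**Theorem 4.2 (Limits of SHJB Minimizers).** Let $s^N$ be any almost minimizing sequence, and let $F_N=F_{s^N}$.

1. If $Nh\to0$, then $F_N$ converges to the CDF of the point mass $\delta_m$.
2. If $Nh\to\infty$ and $\liminf\kappa_N\ge\kappa_0$, then $F_N\to F^{\mathrm C}$ and $\inf\mathcal L_N\to1/Z$.
3. If $\kappa_N\to\kappa\in(0,\infty)$, then every limit point $F$ satisfies $0<\|F-F^\pi\|_2\le C\kappa$.
4. $F_N\to F^\pi$ if and only if $Nh/(\log N)^{1/\alpha}\to\infty$.

*Proof.* Parts 2 and 3, and sufficiency in part 4, follow from Theorems 3.5 and 4.1 along subsequences on which $\kappa_N$ converges.

*Part 1.* Note that $m$ lies in the interior of $\mathcal R$. As a competitor, take constant atoms equally spaced in $[m-\varepsilon,m+\varepsilon]$. Their loss is
$$
N^{-2}\sum_{i,j}\int w(z)\,k_h(z-s_i)\,k_h(z-s_j)\,dz .
$$
An off-diagonal integral is at most $C_\varepsilon h^{-1}(Nh/|i-j|)^2$, so those terms contribute $o(1/(Nh))$ in total. Evaluating the diagonal terms and letting $\varepsilon\to0$ gives
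$$
\limsup Nh\,\mathcal L_N(s^N)\le\|k\|_2^2\,w(m).\tag{11}
$$

Put $G=k_h*F_N$ and $g=\partial_zG$. By (4) and (11), $\|\nabla G\|_2^2\le C(Nh)^{-1/2}$. With $W$ and $P$ as in Lemma 3.1,
$$
\|W(NG)\|_2^2\le N\|G-F_N\|_1\le CNh .
$$
The function $Y=G+4P(NG)/N$ therefore satisfies
$$
\|\nabla Y\|_1=4\|W(NG)\nabla G\|_1\le C(Nh)^{1/4}\to0,\qquad\|\partial_zY\|_1\le2 .
$$
Also $Y-F_N\to0$ locally in $L^1$. Hence $(F_N)$ is precompact, and every limit point is the CDF of a single law $\nu$, independent of the state. Pass to a subsequence with such a limit.

Let $\zeta\in C_c^\infty(\{b\ne0\})$ with $0\le\zeta\le1$, and put $Q=\|\zeta bg\|_\rho$. Expand the square and apply (5) with $\varphi=\rho\zeta^2b$. Since $|\varphi|+|\nabla\varphi|\le C_\zeta\,\zeta|b|$, we obtain
$$
\mathcal L_N(s^N)\ge\|\zeta(AG-bg)\|_\rho^2\ge Q^2-C_\zeta\big(Q\|\nabla G\|_2+\|\nabla G\|_2^2\big).
$$
Here $Nh\|\nabla G\|_2^2\to0$. Dropping the nonnegative off-diagonal terms of $g^2$ gives $Nh\,g^2\ge(hk_h^2)*\partial_zF_N$. Consequently,
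$$
\liminf Nh\,\mathcal L_N(s^N)\ge\|k\|_2^2\iint\zeta^2b^2\rho\,dx\,\nu(dz).
$$
Let $\zeta\uparrow\mathbf 1_{\{b\ne0\}}$ and compare with (11). We find $\int w\,d\nu\le w(m)$, so $\nu=\delta_m$.

*Necessity in part 4.* If $\kappa_N\not\to0$, pass to a subsequence with $\kappa_N\to\kappa\in(0,\infty]$ and $Nh\to c\in[0,\infty]$. If $c=0$, part 1 gives a limit independent of the state, whereas $O_{F^\pi}\neq\emptyset$.

If $c>0$, use the midpoint quantiles of the uniform law as a competitor. The estimate on $e_N$ in Lemma 3.3 gives $\inf\mathcal L_N^{1/2}\le C+C/(Nh)$, which is bounded. By part 1 of Theorem 3.5, $(F_N)$ has a limit point in $\mathcal A_\kappa$. By Theorem 4.1, that point is not $F^\pi$. ∎

These results separate approximating a return distribution from finding it by minimizing the loss. For every choice of $h\to0$, the smoothed exact quantiles converge to $F^\pi$ as tempered distributions, which is the condition of [2]. Yet when $\liminf\kappa_N>0$, Theorems 3.5 and 4.1 show that *every* sequence with $F_{s^N}\to F^\pi$ has $\mathcal L_N(s^N)\to\infty$. That condition alone therefore does not guarantee convergence of minimizers. For Gaussian smoothing, the missing requirement is exactly $Nh\gg\sqrt{\log N}$, and for logistic smoothing it is $Nh\gg\log N$. At the critical scale, the limit assigns the same CDF value to all states at return levels where its density is below $\kappa$, which matters for risk measures based on thin tails.

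Our theorems concern global almost minimizers on a state space without boundary, and do not address gradient descent. When $Nh$ has a finite positive limit, the proof shows that all limit points are independent of the state, but does not identify their law.
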